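\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\cc}{\bm{c}}
\newcommand{\Pv}{\bm{P}}
\newcommand{\UU}{\bm{U}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Strongly mixing time series with a prescribed spectral density]{Strongly mixing multidimensional time series with a prescribed spectral density}
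\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which spectral densities a strictly stationary, strongly mixing time series can have when it is not required to be Gaussian. Such a series, with sub-Gaussian marginals, is constructed for every integrable matrix density with three properties: constant rank, rational range, and a smallest nonzero eigenvalue whose reciprocal, up to a polynomial factor, lies in $L^p$ for all finite $p$. In particular, every density bounded below by a positive multiple of the identity occurs, however irregular it is. Conversely, constant rank, rational range and the case $p=1$ are proved to be necessary. Necessity for $p>1$ is not proved for individual densities, but the $L^p$ condition is shown to be optimal among conditions on the distribution of the eigenvalue. The results are applied to dynamic principal components.
\end{abstract}

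\maketitle

\section{Introduction}\label{se:intro}

Throughout, $\{\X_t\}_{t\in\ZZ}$ is a strictly stationary sequence of $\CC^d$-valued random vectors with mean zero and $0<\E|\X_0|^2<\infty$. Let $\FF_{\le n}$ and $\FF_{\ge n}$ be the $\sigma$-fields generated by the $\X_t$ with $t\le n$ and $t\ge n$, respectively. The process is \emph{strongly mixing} in the sense of Rosenblatt (1956) if
\[
\alpha(n):=\sup\{|\PP(F\cap G)-\PP(F)\PP(G)| : F\in\FF_{\le 0},\ G\in\FF_{\ge n}\}\to 0\qquad(n\to\infty).
\]
Its tail $\sigma$-field is then trivial. Hence the process is \emph{regular} (purely non-deterministic) and has a spectral density $\f$, which we normalize by
\[
\E(\X_{t+h}\X_t^*)=\int_{-\pi}^{\pi}e^{ih\omega}\f(\omega)\,dm(\omega),\qquad dm=\frac{d\omega}{2\pi}.
\]
By a \emph{density} we mean an integrable, non-negative definite $d\times d$ function on the circle that is not a.e.\ zero. Its eigenvalues are denoted by $\lambda_1(\omega)\ge\dots\ge\lambda_d(\omega)$. We call a density \emph{realizable} if it is the spectral density of some strongly mixing process. Polynomials are always evaluated at $z=e^{-i\omega}$, and $L$ is the lag operator.

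For regularity the corresponding question is classical, see Rozanov (1967). In the full rank case the criterion is $\log\lambda_d\in L^1$. For arbitrary rank, Szabados (2022) showed that the following conditions suffice and that the first two are necessary:
\begin{itemize}
\item[(1)] the rank of $\f$ equals a constant $r$ a.e.;
\item[(2)] $\log\lambda_r\in L^1$;
\item[(3)] the $d\times r$ matrix of orthonormal eigenvectors has a version in $H^\infty$.
\end{itemize}
He then asked when a low rank approximation inherits regularity. Statistical theory usually needs more than regularity, and strong mixing is the usual assumption. We look for conditions of the same kind for it.

The Gaussian case is understood. By Kolmogorov and Rozanov (1960), strong mixing of a Gaussian process means that its linear past and distant future are asymptotically orthogonal. For $d=1$ this happens exactly when
\begin{equation}\label{eq:HS}
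f=|q|^2e^{\varphi},
\end{equation}
with a polynomial $q$ and a real function $\varphi$ of vanishing mean oscillation (Helson and Sarason, 1967; Sarason, 1972). Ibragimov (1970) studied the multidimensional problem, including the reduction of deficient rank to full rank, and Treil and Volberg (1999) solved the full rank case. These criteria restrict the oscillation of the density severely: already one jump discontinuity is forbidden. For non-Gaussian processes, strong mixing does not imply asymptotic orthogonality, and the criteria do not apply. See Bradley (2005) for a survey. We know of no published counterpart of these criteria for such processes.

Our conditions are the following.
\begin{itemize}
\item[(M1)] The rank of $\f$ equals a constant $r\ge1$ a.e.
\item[(M2)] There is a polynomial $q\ne0$ such that $|q|^2/\lambda_r\in L^p$ for every $p<\infty$.
\item[(M3)] The range of $\f$ is \emph{rational}: there is a $d\times r$ polynomial matrix $\Pv$ with $\ran\f=\ran\Pv$ a.e.
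\end{itemize}
Under (M1), condition (M3) says that the orthogonal projection onto $\ran\f$ is a rational function of $z$. Indeed, this projection is $\Pv(\Pv^*\Pv)^{-1}\Pv^*$; conversely, one can select $r$ independent columns of it and clear denominators. In full rank, (M3) is automatic.

The main result, Theorem \ref{th:suf}, states that \emph{every density satisfying (M1)--(M3) is realizable}, by a process with sub-Gaussian marginals. No restriction on the oscillation of $\f$ remains. For $d=1$, the John--Nirenberg inequality shows that this covers every integrable function lying above a density of the form \eqref{eq:HS}. The construction gives no mixing rate.

In the other direction, Theorem \ref{th:nec} shows that (M1), (M3) and the case $p=1$ of (M2) are necessary. Thus we obtain a necessary and sufficient criterion whenever the nonzero eigenvalues stay away from zero. We do not prove that (M2) is necessary for each individual density when $p>1$. Corollary \ref{co:sharp} shows, however, that no weaker condition on the distribution of $\lambda_r$ is sufficient. Section \ref{se:low} treats low rank approximations.

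Several ideas come from earlier work. Sums of independent, rarely active components are a familiar source of mixing examples, as in Herrndorf (1983). Analytic functions with values in a sector entered prediction theory with Helson and Szeg\H{o} (1960), and Lemma \ref{le:sector} is in the spirit of Wolff (1982). Formula \eqref{eq:Z} is a parallel sum of impedances, cf.\ Anderson and Duffin (1969), and its real part is used as a covariance, as for thermal noise in a circuit. The new step is to apply this formula to a random block diagonal matrix. It forces the spectrum below a merely measurable bound, while the conditional law of a stretch of the process depends only on the nearby part of the random environment. The necessity proof adapts the Hilbert space argument for linear regularity of vector fields, cf.\ Avetisyan and Dobrushin (1985), and the blocking argument for normalizing constants in Ibragimov and Linnik (1971, Chapter 18).

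\section{Generic strongly mixing processes}\label{se:generic}

We use four standard facts.
\begin{itemize}
\item[(F1)] If $U$ is $\FF_{\le k}$-measurable, $V$ is $\FF_{\ge k+n}$-measurable and $|U|,|V|\le1$, then $|\E UV-\E U\,\E V|\le16\alpha(n)$ (Ibragimov and Linnik, 1971, Section 17.2).
\item[(F2)] For countably many independent processes, the coefficient $\alpha(n)$ of the joint process is at most the sum of their coefficients (Bradley, 2005, Section 5).
\item[(F3)] For two jointly Gaussian real families, the maximal correlation between the generated $\sigma$-fields equals the supremum of the correlations between their linear spans (Kolmogorov and Rozanov, 1960).
\item[(F4)] Let $\tau$ be an invertible ergodic probability preserving map and $V$ a measurable function. If the sums $\sum_{t=1}^nV\circ\tau^t$ form a tight family, then $V=W-W\circ\tau^{-1}$ for a finite measurable $W$ (Schmidt, 1977; Aaronson and Weiss, 2000).
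\end{itemize}

We begin with the necessary conditions. For $d=1$, denote the Fej\'er means of the density by $f^{[n]}(\omega)=n^{-1}\E|\sum_{t=1}^ne^{-it\omega}X_t|^2$.

\begin{thm}\label{th:nec}
Let $\{\X_t\}$ be strongly mixing, with spectral density $\f$.
\begin{itemize}
\item[(a)] Conditions (M1) and (M3) hold, and $|q|^2/\lambda_r\in L^1$ for some polynomial $q\neq0$. If $r<d$, there is a $(d-r)\times d$ polynomial matrix $\bm Q$ of rank $d-r$ such that $\bm Q(L)\X_t=\mathbf 0$ a.s.
\item[(b)] If $d=1$, all but finitely many frequencies $\omega$ have the following property: for every $\epsilon>0$, $f^{[n]}(\omega)\ge n^{-\epsilon}$ for all large $n$.
\end{itemize}
\end{thm}

\begin{proof}
We work in the space of square integrable functions of the process. Let $\DD_n$ be the orthogonal complement of $L^2(\FF_{\le-n})+L^2(\FF_{\ge n})$. These spaces increase with $n$. We claim that their union is dense among the variables of mean zero.

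Let $S$ be orthogonal to every $\DD_n$, and let $\ell:\CC\to\mathbb R$ be real linear. Let $V$ be a function of $\X_{-k},\dots,\X_k$ with $|V|\le1$ and $\E V=0$. If $n>k$, $A\in L^2(\FF_{\le-n})$ and $B\in L^2(\FF_{\ge n})$, two applications of (F1) give
\[
|\E(Ve^{i\ell(A+B)})|\le32\alpha(n-k).
\]
For every $n$, the variable $S$ is a limit of such sums $A+B$. Hence $\E(Ve^{i\ell(S)})=0$. So $S$ is independent of every finite block of the process, and is therefore constant. This proves the claim.

For $Y\in\DD_n$ define the trigonometric polynomial vector
\[
\cc_Y(\omega):=\sum_{t\in\ZZ}\E(\X_t\overline Y)e^{-it\omega}=\sum_{|t|<n}\E(\X_t\overline Y)e^{-it\omega}.
\]

(a) Let the row function $w_Y\in L^2(\f)$ be the spectral representative of the projection of $Y$ onto the linear span of the process. Comparing Fourier coefficients gives $\cc_Y=\f w_Y^*$ a.e. With $\f^+$ denoting the Moore--Penrose inverse, we obtain
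\begin{equation}\label{eq:cY}
\cc_Y\in\ran\f\ \text{ a.e.},\qquad \cc_Y^*\f^+\cc_Y=w_Y\f w_Y^*\in L^1 .
\end{equation}
Choose a maximal family of vectors $\cc_Y$ that is linearly independent over the field $\CC(z)$. Multiplied by a power of $z$, they form the columns of a $d\times r$ polynomial matrix $\Pv$, which has rank $r$ outside a finite set. Every $\cc_Y$ lies in $\ran\Pv$ a.e.

Let $\bm N(\omega)$ be the orthogonal projection onto $(\ran\Pv)^\perp$. Its rows are orthogonal in $L^2(\f)$ to all the $w_Y$, which are dense by the claim. Thus $\bm N\f\bm N=0$ a.e. Together with \eqref{eq:cY}, this gives (M1) and (M3). Moreover,
\[
\frac1{\lambda_r}=\|\f^+\|\le\|(\Pv^*\Pv)^{-1}\|\,\|\Pv^*\f^+\Pv\|\le \mathrm{const}\,\frac{\tr(\Pv^*\f^+\Pv)}{\det(\Pv^*\Pv)} .
\]
So we may take for $q$ the product of $\det(\Pv^*\Pv)$ and a power of $z$. If the rows of $\bm Q$ form a polynomial basis of the left kernel of $\Pv$ over $\CC(z)$, then $\bm Q\f\bm Q^*=0$, whence $\bm Q(L)\X_t=\mathbf 0$.

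(b) Choose $k$ and $Y\in\DD_k$ such that $c_Y$ is not identically zero, and fix $\omega$ with $c_Y(\omega)\ne0$. Let $\{X'_t\}$ be an independent copy of the process, and put $S_n=\sum_{t=1}^ne^{-it\omega}(X_t-X'_t)$.

First we show that $\{S_n\}$ is not tight. Let $U$ be independent of both processes and uniform on the closed subgroup of the circle generated by $e^{i\omega}$. The two shifts and the rotation of $U$ form an ergodic system. If $\{S_n\}$ were tight, (F4) would give a stationary sequence $W_t$ in this system with
\[
V_t:=Ue^{-it\omega}(X_t-X'_t)=W_t-W_{t-1}.
\]
Let $\GG_{\le n}$ be generated by $U$ and $(X_t,X'_t)$, $t\le n$, and define $\GG_{\ge n}$ similarly. The distance in probability from $W_{-n}$ to the $\GG_{\le0}$-measurable variables equals that from $W_0$ to the $\GG_{\le n}$-measurable ones, so it tends to $0$. Since $W_0=W_{-n}+\sum_{-n<t\le0}V_t$, the variable $W_0$ is $\GG_{\le0}$-measurable. In the same way, $W_0=W_n-\sum_{0<t\le n}V_t$ is $\GG_{\ge1}$-measurable.

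Now fix a typical value of $U$ and $\{X_t'\}$ in the identity $\sum_{|t|<k}V_t=W_{k-1}-W_{-k}$. This gives
\[
\sum_{|t|<k}e^{-it\omega}X_t=B-A,
\]
with finite variables $A$ and $B$ measurable with respect to $\FF_{\le-k}$ and $\FF_{\ge k}$. Let $\phi_R$ be the nearest point map of $\CC$ onto the disc of radius $R$. It is a contraction, so $\phi_R(B)-\phi_R(A)\to B-A$ in $L^2$ by dominated convergence. These differences are orthogonal to $Y$. Hence $c_Y(\omega)=0$, a contradiction.

Put $\delta_n(s)=\E(1-e^{-|S_n|^2/s})$. As $\{S_n\}$ is not tight, there is $\theta\in(0,1/50]$ such that for every $s>0$ some $n$ has $\delta_n(s)\ge\theta$. Fix an integer $K\ge8/\theta$. We show that for all sufficiently large $s$,
\begin{equation}\label{eq:growth}
\delta_n(s)\ge\theta,\quad N\ge Kn\qquad\Longrightarrow\qquad\delta_N(\theta Ks/4)\ge\theta .
\end{equation}
Split $S_N$ into $K$ blocks of length $n$ and one remaining block, possibly empty. Let $\tilde S$ be the sum of independent copies $\xi_1,\dots,\xi_{K+1}$ of the block sums. Chebyshev's inequality for $\sum_{j\le K}(1-e^{-|\xi_j|^2/s})$ shows that $\sum_j|\xi_j|^2\ge\theta Ks/2$ with probability at least $1/2$. The $\xi_j$ are symmetric, so we may attach independent random signs to them. Given the $\xi_j$, the Paley--Zygmund inequality yields $|\sum_j\pm\xi_j|^2\ge\frac12\sum_j|\xi_j|^2$ with probability at least $1/12$. Therefore
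\[
\E\bigl(1-e^{-4|\tilde S|^2/(\theta Ks)}\bigr)\ge(1-e^{-1})/24>1/40 .
\]

Choose $l$ with $32K\alpha(l)\le1/400$. In both $S_N$ and $\tilde S$, delete the first $l$ terms of each block, or the whole block if it is shorter. By (F1), the characteristic functions of the two shortened sums differ by at most $32K\alpha(l)$. The same bound holds for the expectations of $e^{-4|x|^2/(\theta Ks)}$, which is an average of characters. The deleted terms have $L^2$ norm at most $2(K+1)l\|X_0\|_2$. For large $s$ their total effect on the two expectations is thus below $1/400$, uniformly in $n$ and $N$. This proves \eqref{eq:growth}.

Iterating \eqref{eq:growth}, we get $2Nf^{[N]}(\omega)=\E|S_N|^2\ge\theta s(\theta K/4)^j$ for $j\ge1$ and $N\ge K^jn$. Hence $f^{[N]}(\omega)\ge cN^{-\log(4/\theta)/\log K}$ for large $N$, with $c>0$. Since $K$ can be arbitrarily large, (b) follows.
\end{proof}

The next theorem is the main result.

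\begin{thm}\label{th:suf}
Let $\f$ be a density satisfying (M1), (M2) and (M3). Then $\f$ is the spectral density of a strictly stationary, strongly mixing process $\{\X_t\}$. It can be chosen with the following additional properties.
\begin{itemize}
\item[(a)] It is a mixture of centered Gaussian processes with uniformly bounded variances. In particular, $\E\exp(c|\X_0|^2)<\infty$ for some $c>0$.
\item[(b)] It is real valued if $\f(-\omega)=\overline{\f(\omega)}$ a.e.
\item[(c)] If $r=d$ and (M2) holds with $q=1$, then $\alpha(1)$ is smaller than a prescribed positive number.
\end{itemize}
\end{thm}

The process will be a sum of independent components. Each will be almost independent across any given time, and will take at least a quarter of the variance left by its predecessors. The difficulty is to keep the spectrum of a component below a given measurable function a.e. The following lemma supplies the filter that does so. We call $\Gamma\in L^1$ \emph{causal} if its Fourier series has the form $\sum_{j\ge0}\gamma_je^{-ij\omega}$.

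\begin{lem}\label{le:sector}
Let $v\ge0$ belong to $L^p$ for all $p<\infty$, and let $0<\epsilon\le1$. There is $\eta>0$ such that for every measurable set $E$ with $m(E)<\eta$ there is a causal scalar function $\Gamma$ with these properties.
\begin{itemize}
\item[(i)] $\|\Gamma\|_1\le\epsilon$, and $\re\Gamma\ge v$ a.e.\ on $E$.
\item[(ii)] $|\im\Gamma|\le\epsilon\re\Gamma$ a.e.
\item[(iii)] For every $\epsilon'>0$ one can write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ is a polynomial, $\re\Gamma'\ge0$, and $|\im\Gamma''|\le\epsilon'\re\Gamma''$ a.e.
\end{itemize}
\end{lem}

\begin{proof}
Let $0<\theta\le1/2$, and first let $A$ be a compact set with $m(A)<a<1$. Take a strictly positive trigonometric polynomial which is at least $1$ on $A$ and has mean less than $a$. It is the real part of a polynomial $K$ with $0<K(0)<a$, and $\re K>0$ near the closed unit disc. The analytic function $2K^\theta$ has argument less than $\theta\pi/2$ in absolute value, and its real part is at least $\sqrt2$ on $A$. Since $\tan(\theta\pi/2)\le2\theta$, a sufficiently long Taylor polynomial $G$ of this function satisfies
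\begin{equation}\label{eq:G}
|\im G|\le2\theta\re G,\qquad\re G\ge1\text{ on }A,\qquad\|G\|_1\le\sqrt2\,G(0)\le3a^\theta .
\end{equation}

Next let $A$ be any measurable set with $m(A)<a<1$. Cover it by disjoint open arcs of total measure less than $a$. Group their closures into finite unions $A_0,A_1,\dots$ with
\[
m(A_l)<(2^{-l}a^\theta)^{(l+1)/\theta},\qquad l\ge0 .
\]
Apply \eqref{eq:G} to $A_l$ with the exponent $\theta/(l+1)$. We obtain a series of polynomials whose exponents are at most $\theta$ and tend to zero. Their $L^1$ norms add up to at most $6a^\theta$, and their real parts add up to at least $1$ on $A$. Denote the sum of the series by $G[A,a,\theta]$.

Put $a_k=m\{v>2^k\}+2^{-k^2}$ and, for large $k$, $\theta_k=2k/\log_2(1/a_k)$. Then $a_k^{\theta_k}=4^{-k}$, and $\theta_k\to0$ because $v$ lies in every $L^p$. Choose $k_0$ such that $0<\theta_k\le\epsilon/2$ for $k\ge k_0$ and $12\sum_{k\ge k_0}2^{-k}\le\epsilon/2$. Then choose $\eta\in(0,1)$ with $6\cdot2^{k_0}\eta^{\epsilon/2}\le\epsilon/2$. The function
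\[
\Gamma=2^{k_0}G[E,\eta,\epsilon/2]+\sum_{k\ge k_0}2^{k+1}G[\{v>2^k\},a_k,\theta_k]
\]
satisfies (i) and (ii). Only finitely many of the polynomials in this sum have an exponent larger than $\epsilon'/2$. Collecting them in $\Gamma'$ gives (iii).
\end{proof}

For an integrable $r\times r$ function $\uu$, let $T(\uu)$ be the doubly infinite block Toeplitz matrix with entries $\int e^{i(s-t)\omega}\uu\,dm$, $s,t\in\ZZ$. Scalar functions stand for multiples of the identity. For finitely supported $\CC^r$-valued sequences,
\[
y^*T(\uu)x=\int\hat y^*\uu\,\hat x\,dm,\qquad\hat x(\omega)=\sum_tx_te^{-it\omega}.
\]
Inequalities between infinite matrices refer to quadratic forms on such sequences. We write $\re A=(A+A^*)/2$, and $A_J$ for the restriction of $A$ to $J\times J$.

If $\Gamma$ is causal, then $T(\Gamma)$ is lower triangular. Suppose also that $|\im\Gamma|\le\epsilon\re\Gamma$, and put $Q(x)=x^*T(\Gamma)x$, so that $|\im Q|\le\epsilon\re Q$. If $x$ is supported in $(-\infty,c]$ and $y$ in $(c,\infty)$, then $Q(x\pm y)=Q(x)+Q(y)\pm y^*T(\Gamma)x$. Hence $|\im y^*T(\Gamma)x|\le\epsilon\re(Q(x)+Q(y))$. Replacing $y$ by its complex multiples, we get
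\begin{equation}\label{eq:cut}
|y^*T(\Gamma)x|\le2\epsilon\,\bigl(x^*T(\re\Gamma)x\bigr)^{1/2}\bigl(y^*T(\re\Gamma)y\bigr)^{1/2}.
\end{equation}

We can now construct one component. Fix a $d\times r$ polynomial matrix $\Pv$, and write $\VV(\g)=\int\tr(\Pv\g\Pv^*)\,dm$.

\begin{pro}\label{pr:component}
Let $\g$ be a measurable, a.e.\ positive definite $r\times r$ function with $0<\VV(\g)<\infty$ and $\|\g^{-1}\|\in L^p$ for all $p<\infty$. Let $0<\kappa<1$. There is a strictly stationary $r$-dimensional process $\{\Y_t\}$, conditionally centered and circular Gaussian given an i.i.d.\ sequence $\zeta$, such that
\begin{itemize}
\item[(a)] it has a spectral density $\uu$ with $\uu\le\g/2$ a.e.\ and $\VV(\uu)\ge\VV(\g)/4$;
\item[(b)] its mixing coefficients satisfy $\alpha(1)\le17\kappa$ and $\alpha(n)\to0$;
\item[(c)] $\E(|\Pv(L)\Y_t|^2\mid\zeta)\le\VV(\g)/\kappa$ a.s.
\end{itemize}
\end{pro}

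\begin{proof}
\emph{Step 1: choice of parameters.} Put $\tilde\g=\frac13\g\mathbf 1_{\{\|\g\|\le H\}}$, with $H$ so large that $\VV(\tilde\g)=\VV(\g)/4+2\beta$ for some $\beta>0$. Let $M=1+H/\kappa$, and choose $0<\epsilon\le\kappa$ with
\begin{equation}\label{eq:eps}
rM^2\|\Pv\|_\infty^2\,\epsilon\le\beta .
\end{equation}
Let $\eta$ be given by Lemma \ref{le:sector} for this $\epsilon$ and $v=2\|\g^{-1}\|$.

Let $\h$ be the $N$th Fej\'er mean of $\tilde\g^{1/2}$, and put $\g_0=\h\h^*+N^{-1}I$. Then $\|\h\|^2\le H$, and $\g_0\to\tilde\g$ boundedly a.e.\ as $N\to\infty$. The matrix $\g/2-\tilde\g$ is positive definite a.e. So we can fix $N$ such that the set $E=\{\omega:\g_0\not\le\g/2\}$ has $m(E)<\eta$ and
\begin{equation}\label{eq:g0}
\VV(\g)/4+\beta\le\VV(\g_0)\le\VV(\g).
\end{equation}
Let $\Gamma$ be the function given by the lemma for $E$. Note that $M$ and $\epsilon$ were fixed before $N$.

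\emph{Step 2: the conditional covariance.} Let $\zeta=\{\zeta_t\}$ be i.i.d.\ with values in $\{0,1\}$, and call $t$ \emph{marked} if $\zeta_t=1$. Choose the marking probability so that $N$ consecutive times contain a mark with probability $\kappa$. Put $\sigma_t=1/\kappa$ if $(t-N,t]$ contains a mark, and $\sigma_t=0$ otherwise. The random matrix
\[
B=T(\h)\diag(\sigma_t)\,T(\h)^*+N^{-1}I
\]
satisfies
\begin{equation}\label{eq:B}
N^{-1}I\le B\le MI,\qquad B\le T(\g_0)/\kappa,\qquad\E B=T(\g_0).
\end{equation}

Call $c\in\ZZ$ \emph{free} if $(c-2N,c+2N]$ contains no mark. This has probability $(1-\kappa)^4\ge1-4\kappa$. Almost surely the free times are unbounded in both directions, and we consider only such configurations. Since $\h$ has degree at most $N$, we have $B(s,t)=0$ whenever $s\le c<t$ for a free $c$. Thus $B$ is block diagonal with finite blocks, and so is $B^{-1}$. Define
\[
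A=B^{-1}+T(\Gamma),\qquad\En(x)=\re(x^*Ax)=x^*B^{-1}x+x^*T(\re\Gamma)x\ge|x|^2/M .
\]
For an interval $J=(c_1,c_2]$ with free endpoints, put
\begin{equation}\label{eq:Z}
Z_J=(A_J)^{-1}=\bigl(B_J^{-1}+T(\Gamma)_J\bigr)^{-1}.
\end{equation}
The inverse exists, and $\|Z_J\|\le M$, by the lower bound for $\En$.

The matrix $A$ is block lower triangular with respect to the free times. The inverse of a block triangular matrix is block triangular, with the inverse diagonal blocks. Hence the $Z_J$ are the restrictions of one infinite block lower triangular matrix $Z$. Put $R=R^\zeta=\re Z$. If $a$ is supported in $J$ and $x=Z_Ja$, then
\begin{equation}\label{eq:var}
a^*Ra=\re(a^*x)=\En(x)=2\re(a^*x)-\En(x).
\end{equation}
In particular $R\ge0$. Given $\zeta$, let $\{\Y_t\}$ be the centered circular complex Gaussian process with covariance $R^\zeta$. The map $\zeta\mapsto R^\zeta$ is measurable and commutes with the shift, so $\{\Y_t\}$ is strictly stationary.

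Formula \eqref{eq:Z} also gives the following exact locality property.
\begin{itemize}
\item[(L)] Let $c$ be free for $\zeta$. If $\zeta'=\zeta$ on $(-\infty,c+2N]$, then $R^{\zeta'}$ and $R^\zeta$ have the same restriction to $(-\infty,c]$. If $\zeta'=\zeta$ on $(c-2N,\infty)$, they have the same restriction to $(c,\infty)$.
\end{itemize}

\emph{Step 3: the spectral density.} Put $w=M^{-1}+\re\Gamma$. We have both $\En(x)\ge x^*B^{-1}x$ and $\En(x)\ge\int w|\hat x|^2dm$. Completing the square in the last member of \eqref{eq:var} gives
\begin{equation}\label{eq:twobounds}
R\le B,\qquad R\le T(1/w).
\end{equation}
The first inequality, with \eqref{eq:B} and \eqref{eq:g0}, proves (c). Taking expectations in \eqref{eq:twobounds}, we see that $\{\Y_t\}$ has a spectral density $\uu$ with $\uu\le\g_0$ and $\uu\le I/w$ a.e. Outside $E$ we have $\g_0\le\g/2$. On $E$ we have $I/w\le I/(2\|\g^{-1}\|)\le\g/2$. So $\uu\le\g/2$ a.e.

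For the lower bound, note that $B_J-Z_J=B_JT(\Gamma)_JZ_J$. The matrix $T(\Gamma)_J$ is the integral of $\Gamma(\omega)$ against non-negative definite matrices of trace $r|J|$. Its trace norm is therefore at most $r|J|\,\|\Gamma\|_1$, and
\[
|J|^{-1}\tr(B_J-R_J)\le rM^2\epsilon .
\]
Let $J$ increase to $\ZZ$. The ergodic theorem gives $\int\tr(\g_0-\uu)\,dm\le rM^2\epsilon$. Since $\g_0-\uu\ge0$, \eqref{eq:eps} yields $\VV(\g_0)-\VV(\uu)\le\beta$. Now \eqref{eq:g0} completes the proof of (a).

\emph{Step 4: conditional correlations.} Fix $\zeta$. Let $\rho^\zeta(n)$ be the supremum of $|b^*Ra|$ over finitely supported $a$ on $(-\infty,0]$ and $b$ on $[n,\infty)$ with $a^*Ra=b^*Rb=1$.

Let $c$ be free with $0\le c<n$. Take free $c_1<c<c_2$ such that $J_-=(c_1,c]$ and $J_+=(c,c_2]$ contain the supports of $a$ and $b$. Put $x=Z_{J_-}a$ and $y=Z_{J_+}^*b$. As in \eqref{eq:var}, $\En(x)=\En(y)=1$. With respect to $J_-\cup J_+$, the upper right block of $A$ vanishes, and the lower left block is that of $T(\Gamma)$. Inverting this triangular matrix gives $a^*Zb=0$ and $b^*Za=-y^*T(\Gamma)x$. Hence
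\begin{equation}\label{eq:cross}
b^*Ra=-\tfrac12\,y^*T(\Gamma)x .
\end{equation}
By \eqref{eq:cut} and Lemma \ref{le:sector}(ii),
\begin{equation}\label{eq:rho1}
\rho^\zeta(1)\le\epsilon\qquad\text{if $0$ is free.}
\end{equation}

Next we prove that $\rho^\zeta(n)\to0$. Fix a free $c\ge0$. For $n>c$ choose $a_n,b_n$ as above with $|b_n^*Ra_n|\ge\rho^\zeta(n)-1/n$, and let $x_n,y_n$ be the corresponding vectors. Let $\mathcal H$ be the completion of the finitely supported sequences on $(c,\infty)$ in the norm $\En^{1/2}$. Since $|\Gamma|\le2\re\Gamma$, we have $|y^*Ax|\le2\En(x)^{1/2}\En(y)^{1/2}$. So this sesquilinear form extends continuously to $\mathcal H$.

For any fixed, finitely supported $e$ on $(c,\infty)$ we have $y_n^*Ae=b_n^*e=0$ for large $n$. Thus every weak cluster point $y$ of the unit vectors $y_n$ satisfies $y^*Ae=0$ for all $e\in\mathcal H$. Taking $e=y$ and real parts gives $y=0$. Therefore $y_n\to0$ weakly. Because $\En(y)\ge|y|^2/M$, each coordinate of $y_n$ tends to zero.

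Now split $\Gamma=\Gamma'+\Gamma''$ as in Lemma \ref{le:sector}(iii). The expression $y_n^*T(\Gamma')x_n$ involves only a fixed finite set of coordinates near $c$, and $|x_n|^2\le M$. So it tends to zero. By \eqref{eq:cut} and $\re\Gamma''\le\re\Gamma$, we have $|y_n^*T(\Gamma'')x_n|\le2\epsilon'$. Then \eqref{eq:cross} gives $\limsup_n\rho^\zeta(n)\le\epsilon'$, and $\epsilon'>0$ was arbitrary.

\emph{Step 5: strong mixing.} Let the events $F$ and $G$ depend on $\{\Y_t\}_{t\le0}$ and $\{\Y_t\}_{t\ge n}$, respectively. Let $\phi(\zeta)$ and $\psi(\zeta)$ be their probabilities under the Gaussian law with covariance $R^\zeta$. By circular symmetry, $\rho^\zeta(n)$ is also the supremum of the conditional correlations between real linear functionals of these two families. So (F3) gives
\[
|\PP(F\cap G\mid\zeta)-\phi(\zeta)\psi(\zeta)|\le\rho^\zeta(n).
\]
Put $k=\lfloor n/2\rfloor$. Let $\zeta^-$ retain only the marks at times $t\le k$, and $\zeta^+$ only those at times $t>k$. Let $\Omega_n$ be the event that $R^\zeta$ agrees with $R^{\zeta^-}$ on $(-\infty,0]$ and with $R^{\zeta^+}$ on $[n,\infty)$. On $\Omega_n$, the variables $\phi(\zeta)$ and $\psi(\zeta)$ coincide with $\phi(\zeta^-)$ and $\psi(\zeta^+)$, which are independent. Consequently
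\[
\alpha(n)\le\E\rho^\zeta(n)+3\,\PP(\Omega_n^c).
\]

By (L), $\Omega_1$ occurs whenever $0$ is free. Using \eqref{eq:rho1} and $\rho^\zeta\le1$, we get $\alpha(1)\le\epsilon+4\kappa+12\kappa\le17\kappa$. Again by (L), $\Omega_n$ occurs whenever both $[0,k-2N]$ and $[k+2N,n-1]$ contain a free time. Hence $\PP(\Omega_n^c)\to0$. Finally, $\E\rho^\zeta(n)\to0$ by Step 4 and dominated convergence. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suf}]
Replace the matrix $\Pv$ of (M3) by $q\Pv$, with $q$ from (M2). Put $\g_1=\Pv^+\f(\Pv^+)^*$. Then $\f=\Pv\g_1\Pv^*$ a.e., $\VV(\g_1)=\int\tr\f\,dm$, and
\[
\|\g_1^{-1}\|=\|\Pv^*\f^+\Pv\|\le\mathrm{const}\,|q|^2/\lambda_r .
\]
So Proposition \ref{pr:component} applies to $\g_1$.

Fix $0<\kappa<1$ and let $\kappa_j=\kappa/j^2$. Given $\g_j$, apply the proposition with $\kappa_j$ to obtain a process $\{\Y^{(j)}_t\}$ with density $\uu_j$ and mixing coefficients $\alpha_j(n)$. Put $\g_{j+1}=\g_j-\uu_j$. Then
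\[
\g_{j+1}\ge\g_j/2,\qquad\VV(\g_{j+1})\le\tfrac34\VV(\g_j),
\]
so the procedure can be continued. Take the processes, together with their sequences of marks, to be independent, and define
\[
\X_t=\sum_{j=1}^\infty\Pv(L)\Y^{(j)}_t .
\]
The series converges in $L^2$, and its sum is strictly stationary. Since $\VV(\g_j)\to0$, its spectral density is $\sum_j\Pv\uu_j\Pv^*=\f$.

Let $\nu$ be the degree of $\Pv$. By (F2),
\[
\alpha(n+\nu)\le\sum_{j=1}^\infty\alpha_j(n),\qquad n\ge1 .
\]
The $j$th term tends to zero and is at most $17\kappa_j$. Hence $\{\X_t\}$ is strongly mixing. In case (c) we may take $\Pv=I$, so that $\nu=0$, and choose $\kappa$ small.

Given all the marks, $\{\X_t\}$ is centered Gaussian. The conditional expectation of $|\X_t|^2$ is at most $\sum_j\VV(\g_j)/\kappa_j$, which is finite. This proves (a). In case (b) the covariances are real. By circular symmetry, $\sqrt2\re\X_t$ has the same covariances as $\X_t$, and it inherits the other properties.
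\end{proof}

\subsection{Classification of spectral densities}

The two theorems immediately give an exact criterion when the eigenvalues are not too small.

\begin{cor}\label{co:iff}
Let a density $\f$ have constant rank and satisfy (M2); for instance, let $\lambda_r$ be bounded away from zero. Then $\f$ is realizable if and only if its range is rational. In particular, $\f+\delta I$ is realizable for every density $\f$ and every $\delta>0$.
\end{cor}

Thus, after an arbitrarily small white noise has been added, the covariances of a process with a spectral density can never rule out strong mixing.

Kolmogorov's condition $\log f\in L^1$ depends only on the distribution of $f$. The next corollary identifies the weakest condition of this kind that guarantees realizability.

\begin{cor}\label{co:sharp}
For a scalar density $\lambda$, the following are equivalent.
\begin{itemize}
\item[(a)] Every function with the same distribution as $\lambda$ under $m$ is realizable.
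\item[(b)] $1/\lambda\in L^p$ for every $p<\infty$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{th:suf} shows that (b) implies (a). Suppose that $1/\lambda\notin L^p$ for some $p\ge1$. Let $\lambda^\uparrow$ be the non-decreasing rearrangement of $\lambda$ on $(0,1)$. There are $x_k\to0$ with $\lambda^\uparrow(x_k)\le x_k^{1/(2p)}$, since otherwise $(\lambda^\uparrow)^{-p}$ would be integrable.

Up to a null set, partition the circle into infinitely many arcs with centers $\omega_j$ and half-lengths $l_j$. On the $j$th arc put $f(\omega)=\lambda^\uparrow(|\omega-\omega_j|/l_j)$. Then $f$ has the same distribution as $\lambda$. The Fej\'er kernel is at most $\pi^2/(n\omega^2)$ on $[-\pi,\pi]$, so
\[
f^{[n]}(\omega_j)\le\lambda^\uparrow(x_k)+\frac{\pi^2\|f\|_1}{n\,l_j^2x_k^2}.
\]
Along $n=\lceil x_k^{-3}\rceil$ the right side is $O(n^{-1/(6p)})$, for each fixed $j$. By Theorem \ref{th:nec}(b), $f$ is not realizable.
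\end{proof}

The same example shows that (M2) is optimal in this sense for every dimension and rank. One takes the density $\diag(f,\dots,f,0,\dots,0)$ and considers the first coordinate.

\subsection{Examples}

\subsubsection{Discontinuous densities}
Let $E$ be any measurable set with $0<m(E)<1$. The density $1+\mathbf 1_E$ is realizable, with $\alpha(1)$ as small as we please. It is not of the form \eqref{eq:HS}, so the Gaussian process with this density is not strongly mixing.

\subsubsection{Fractional integration}
For every real $\delta<1/2$, the density $|1-z|^{-2\delta}$ satisfies (M2), with $q$ a power of $1-z$. So the exact covariances of fractionally integrated noise, including the long memory range $0<\delta<1/2$, belong to strongly mixing processes with sub-Gaussian marginals.

\subsubsection{A regular density with a flat zero}
The density $f(\omega)=\exp(-|\omega|^{-1/2})$ has an integrable logarithm. There is no polynomial $q\ne0$ with $|q|^2/f\in L^1$, so it is not realizable.

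\subsubsection{A regular density with non-rational range}
Let $\f=\bm\phi\bm\phi^*$ with $\bm\phi=(1,e^z)^T$. This density is real analytic and regular of rank one, and $\lambda_1\ge1$. Since $e^z$ is not rational, no strongly mixing process has this density.

\section{Low rank approximation}\label{se:low}

Let $\{\X_t\}$ have spectral density $\f$, and assume that $\lambda_k>\lambda_{k+1}$ a.e.\ for some $1\le k<d$. Let the columns of $\UU_k$ be measurable orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and put $\bm\Pi_k=\UU_k\UU_k^*$. The best rank $k$ linear approximation $\{\X^{(k)}_t\}$ is obtained by the filter $\bm\Pi_k$, and its mean square error is $\int\sum_{j>k}\lambda_j\,dm$ (Brillinger, 1981, Chapter 9). Szabados (2022) showed that it is regular under his conditions (1)--(3). For strong mixing we have the following criterion.

\begin{pro}\label{pr:low}
Under the assumptions of this section:
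\begin{itemize}
\item[(a)] If $\bm\Pi_k$ is not rational, then no strongly mixing process has the covariances of $\{\X_t^{(k)}\}$. In particular, $\{\X_t^{(k)}\}$ is not strongly mixing, whatever the distribution of $\{\X_t\}$.
\item[(b)] If $\bm\Pi_k$ is rational and (M2) holds for $\lambda_k$, then some strongly mixing process has the covariances of $\{\X_t^{(k)}\}$.
\item[(c)] If $\{\X_t\}$ is strongly mixing, it has strongly mixing linear transforms of rank at most $k$ whose mean square errors tend to that of $\{\X^{(k)}_t\}$.
\end{itemize}
\end{pro}

\begin{proof}
The spectral density $\bm\Pi_k\f\bm\Pi_k$ of the approximation has rank $k$, range $\ran\bm\Pi_k$ and smallest nonzero eigenvalue $\lambda_k$. So (a) and (b) follow from Theorems \ref{th:nec} and \ref{th:suf}. For (c), let $\bm V_N$ be the Fej\'er means of $\UU_k$. The filters $\bm V_N\bm V_N^*$ have rank at most $k$, and they preserve strong mixing because they have finite length. They converge to $\bm\Pi_k$ boundedly a.e., so the errors converge.
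\end{proof}

Case (a) already occurs for moving averages of order one. The density
\[
\f(\omega)=\begin{bmatrix}3+\cos\omega&1\\1&3-\cos\omega\end{bmatrix}
\]
belongs to a $1$-dependent Gaussian process, and its eigenvalues $3\pm\sqrt{1+\cos^2\omega}$ are uniformly separated. If $\bm\Pi_1$ were rational, so would be $\lambda_1=\tr(\f\bm\Pi_1)$. But $1+\cos^2\omega=(z^4+6z^2+1)/(4z^2)$ has simple zeros, so it is not the square of a rational function. The best rank one approximation of any strictly stationary process with this density therefore fails to be strongly mixing.

\end{document}
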